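\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\var}{\textnormal{Var}}
\newcommand{\cov}{\textnormal{Cov}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{propA}{Proposition}
\newtheorem{lemmaA}{Lemma}
\newtheorem*{skorokhod}{Skorokhod's embedding theorem}
\renewcommand{\thepropA}{S.\arabic{propA}}
\renewcommand{\thelemmaA}{S.\arabic{lemmaA}}
\numberwithin{equation}{section}

\title{\textbf{Multiscale Inference with Time Series Errors:\\ An Elementary Proof\\ of the Gaussian Approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
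\maketitle

\renewcommand{\abstractname}{}
\begin{abstract}
\noindent In this paper, we give a short proof of the main theorem of Khismatullina and Vogt (2019), which justifies Gaussian critical values for a multiscale test in the model $Y_{t,T} = m(t/T) + \eps_t$ with time series errors. The original proof rests on the Koml\'os--Major--Tusn\'ady approximation for dependent processes. We replace this deep result by a much cruder coupling, which is built from Kolmogorov's maximal inequality and Skorokhod's embedding of i.i.d.\ variables. The required anti-concentration bound is proved in a few lines. The theorem is obtained under its original conditions, including the full range of bandwidths.
\end{abstract}

\section{Introduction}\label{sec-intro}

Where does the trend of a time series rise, and where does it fall? Multiscale tests address this question by examining many time windows at once. They need a critical value that is valid for all windows together. \cite{KV}, henceforth KV, provide one in the model
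\begin{equation}\label{model}
Y_{t,T} = m\Big(\frac{t}{T}\Big) + \eps_t, \qquad 1 \le t \le T,
\end{equation}
with an unknown trend $m$ and stationary errors $\eps_t$. Their main result, Theorem 3.1, shows that the critical value may be simulated as if the errors were independent and Gaussian. If the errors have $q > 4$ moments, it covers all windows whose length is of larger order than $T^{2/q}\log T$.

In this paper, we prove the theorem from textbook tools. KV couple the errors with Gaussian variables so that \emph{all} partial sums agree up to $o(T^{1/q})$. This is far more than the test needs. The statistic for a window of length $L$ is normalized by $\sqrt{L}$, so a coupling error of order
\begin{equation}\label{crude}
T^{1/q} + T^{-c}\sqrt{L}
\end{equation}
on such windows does no harm, however small $c > 0$ is. This accuracy can be reached by cutting the sample into short blocks and coupling each block separately. The errors made in different blocks are independent, and we simply let them add up.

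The coupling used by KV is the Koml\'os--Major--Tusn\'ady (KMT) approximation of \cite{BLW}, and it carries most of the difficulty of their theorem. Its proof involves truncation, finite-memory approximation, a triadic blocking scheme, a conditional application of Sakhanenko's extension of the KMT theorem, the removal of the conditioning and a linearization of the variance. \cite{LiWu} have recently obtained the approximation under much weaker dependence conditions, by combining the G\"otze--Zaitsev coupling with a recursive Gaussian transport. Our argument uses no KMT-type theorem, not even for independent variables. It also does without truncation, inequalities of Rosenthal or Nagaev type, and smoothing of the maximum.

Several other approaches are related to the problem. The split invariance principle of \cite{BHS} is close in spirit to \eqref{crude}, as it tolerates a second Wiener term of smaller order than the first. Under polynomial decay of the dependence, however, its remainder exceeds $T^{1/q}$ by a power of $T$. \cite{KoehneMies} analyse a multiplicatively weighted scan statistic through H\"older-type norms, assuming sub-Gaussian errors. The Gaussian approximations for maxima in \cite{ZhangWu} and \cite{JPW} concern stationary vector sequences, which the kernel-weighted errors are not, and have long proofs of their own. We know of no earlier proof of the full theorem that avoids a KMT-type result.

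Our individual devices have precedents. Coupling block by block goes back at least to \cite{CsorgoRevesz}, who use quantile transforms. Lemma \ref{lemma-max} uses the stopping argument of \cite{HJ}. Telescoping over increasing memory lengths is found in \cite{LXW} and, over dyadic scales, in \cite{LiWu}. Conditioning a block sum on the innovations of its own block is used, for example, in \citet[Section 7]{Jirak}. Proposition \ref{prop-anticon} is a dimension-free form of the inequality of \cite{Nazarov}. Bounds of this form are known; see \cite{CCKK} and \citet[Section 2.3]{JPW}. We include a proof, which takes the place of the extension of \cite{CCK} derived by KV. Our contribution is the reduction to a coupling of accuracy \eqref{crude} and the short construction of such a coupling.

Section \ref{sec-model} lists the conditions on the errors. Section \ref{sec-method} describes the test, states the theorem and outlines the argument. All proofs are in the Supplement that follows the references.

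\section{The model}\label{sec-model}

We keep the setting, the notation and the numbering of conditions of KV. The errors in \eqref{model} have mean zero, and $\|X\|_q = (\ex|X|^q)^{1/q}$.
\begin{enumerate}[label=(C\arabic*),leftmargin=1.1cm]
\item \label{C1} There are i.i.d.\ variables $\eta_t$ and a measurable map $G: \reals^\integers \to \reals$ such that $\eps_t = G(\ldots,\eta_{t-1},\eta_t,\eta_{t+1},\ldots)$.
\item \label{C2} For some $q > 4$, the norm $\|\eps_t\|_q$ is finite.
\end{enumerate}
Let $\eps_t'$ result from $\eps_t$ when $\eta_0$ is replaced by an independent copy. The physical dependence measure of \cite{Wu} is $d_{t,q} = \|\eps_t - \eps_t'\|_q$, and its tail sums are $\Theta_{t,q} = \sum_{|s| \ge t} d_{s,q}$.
\begin{enumerate}[label=(C\arabic*),leftmargin=1.1cm,start=3]
\item \label{C3} With $\tau_q = \{q^2 - 4 + (q-2)\sqrt{q^2+20q+4}\}/(8q)$ and some $A > \frac{2}{3}(1/q + 1 + \tau_q)$, we have $\Theta_{t,q} = O(t^{-\tau_q}(\log t)^{-A})$.
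\end{enumerate}
For $q > 4$, the numerator of $\tau_q$ exceeds $q^2 - 4 + 10(q-2) > 8q$. Hence $\tau_q > 1$ and
\begin{equation}\label{def-D}
D := \sum_{k \in \integers} |k| \, d_{k,q} = \sum_{t \ge 1} \Theta_{t,q} < \infty.
\end{equation}
This is all that we use of \ref{C3}. The series $\sigma^2 = \sum_{k \in \integers} \cov(\eps_0,\eps_k)$ defining the long-run variance converges absolutely (see the proof of Lemma \ref{lemma-blocks}). As in KV, where the statistics are divided by $\sigma$, it is understood that $\sigma > 0$.

\section{The multiscale test}\label{sec-method}

\subsection{The multiscale statistic}

For a location $u$ and a bandwidth $h$, put $y_t = (t/T - u)/h$ and $S_{T,\ell} = (Th)^{-1}\sum_{t=1}^T K(y_t) y_t^\ell$. The local linear weights are
\[ w_{t,T}(u,h) = \frac{\Lambda_t}{\{\sum_{s=1}^T \Lambda_s^2\}^{1/2}} \quad \text{with} \quad \Lambda_t = K(y_t)\,[S_{T,0}\, y_t - S_{T,1}]. \]
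The pair $(u,h)$ ranges over a non-empty set $\mathcal{G}_T \subseteq \{1/T,2/T,\ldots,1\} \times [h_{\min},h_{\max}]$. The kernel and this set satisfy the following conditions.
\begin{enumerate}[label=(C\arabic*),leftmargin=1.1cm,start=4]
\item \label{C4} $K$ is a symmetric probability density with support $[-1,1]$ which is Lipschitz on $\reals$.
\item \label{C5} $\mathcal{G}_T$ has $O(T^\theta)$ elements for some fixed $\theta > 0$.
\item \label{C6} $Th_{\min}/(T^{2/q}\log T) \to \infty$ and $h_{\max} < 1/2$.
\end{enumerate}
Let $\widehat{\sigma}^2$ be an estimator of $\sigma^2$, and let $\lambda(h) = \sqrt{2\log\{1/(2h)\}}$ be the scale correction of \cite{DS}. The object of study is
\[ \widehat{\Phi}_T = \max_{(u,h) \in \mathcal{G}_T} \Big\{ \Big| \frac{1}{\widehat{\sigma}} \sum_{t=1}^T w_{t,T}(u,h)\,\eps_t \Big| - \lambda(h) \Big\}. \]

\subsection{The test procedure}

With independent standard normal variables $Z_1,\ldots,Z_T$, set
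\[ \Phi_T = \max_{(u,h) \in \mathcal{G}_T} \Big\{ \Big| \sum_{t=1}^T w_{t,T}(u,h)\,Z_t \Big| - \lambda(h) \Big\} \]
and write $q_T(\alpha)$ for its $(1-\alpha)$-quantile. The test statistic of KV is $\widehat{\Phi}_T$ with $Y_{t,T}$ in place of $\eps_t$, and the test rejects when it exceeds $q_T(\alpha)$. The null hypothesis is that $m$ is constant on every window $[u-h,u+h]$ with $(u,h) \in \mathcal{G}_T$. Since the weights sum to zero, the test statistic equals $\widehat{\Phi}_T$ under this hypothesis.

\subsection{Theoretical properties of the test}

The asymptotic size of the test is thus given by the following result, which is Theorem 3.1 of KV.

\begin{theorem}\label{theo}
Suppose that \ref{C1}--\ref{C6} hold and that $\widehat{\sigma}^2 = \sigma^2 + o_p(\rho_T)$ for some $\rho_T = o(1/\log T)$. Then
\begin{equation}\label{kolmogorov}
\sup_{y \in \reals} \big| \pr(\widehat{\Phi}_T \le y) - \pr(\Phi_T \le y) \big| = o(1),
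\end{equation}
and $\pr(\widehat{\Phi}_T \le q_T(\alpha)) = (1-\alpha) + o(1)$ for every $\alpha \in (0,1)$.
\end{theorem}

To outline the proof, write $x(I) = \sum_{t \in I} x_t$ for $x \in \reals^T$ and an interval of integers $I \subseteq \{1,\ldots,T\}$. For real $n \ge 1$, define the norm
\begin{equation}\label{def-N}
N_n(x) = \max_{I} \frac{|x(I)|}{\sqrt{\max\{|I|,n\}}}.
\end{equation}
The first step is to construct $Z = (Z_1,\ldots,Z_T)$ jointly with $\eps = (\eps_1,\ldots,\eps_T)$ such that
\[ \ex N_n(\eps - \sigma Z) \le C \big( T^{-1/(32q)} + T^{1/q}/\sqrt{n} \big). \]
This is the precise version of \eqref{crude}. With $n = Th_{\min}$, it yields $\widehat{\Phi}_T - \Phi_T = o_p(1/\sqrt{\log T})$. The second step is to show that $\Phi_T$ has a density bounded by $C\sqrt{\log T}$, so that a perturbation of this size is invisible in the limit.

It may seem surprising that Skorokhod's embedding suffices for the first step, as it cannot in general approximate partial sums more accurately than $T^{1/4}$. That barrier arises because the random clock of the embedding drifts away from real time by about $\sqrt{T}$. We restart the clock in each block, so the drift never builds up.

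\begin{remark}
The proof needs only $q \ge 4$ and \eqref{def-D} in place of \ref{C2} and \ref{C3}. We do not claim this extension as new, since it also follows by inserting the theorem of \cite{LiWu} into the argument of KV.
\end{remark}

\newpage
\begin{center}{\LARGE\textbf{Supplement}}\end{center}

\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs of the results from Section \ref{sec-method}}

Throughout, $r = \lceil 32q \rceil$. Constants $C$ may change from line to line. They depend only on $q$, the error process, the kernel and the constants in \ref{C5}.

\subsection*{Auxiliary results using independent blocks}

In this subsection, $T$ and the block lengths $a,b \le T$ are powers of two. The \emph{$b$-blocks} are the intervals $\{(i-1)b+1,\ldots,ib\}$ with $1 \le i \le T/b$. A random vector in $\reals^T$ \emph{has independent $b$-blocks} if its restrictions to these intervals are independent. We write $M_b(x)$ for the maximum of $|x(I)|$ over all intervals $I$ that lie within a single $b$-block.

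\begin{lemmaA}\label{lemma-max}
Let $x$ be a centred random vector with independent $b$-blocks, and let $v > 0$ and $n \ge 1$. If $\|x(B)\|_2 \le v$ for all $b$-blocks $B$, then
\begin{equation}\label{max-1}
\ex N_n(x) \le C \Big( \frac{T^{1/r} v}{\sqrt{b}} + \frac{\ex M_b(x)}{\sqrt{n}} \Big).
\end{equation}
If even $\sum_{t \in B} \|x_t\|_q \le v$ for all $b$-blocks $B$, then
\begin{equation}\label{max-2}
\ex N_n(x) \le C v \Big( \frac{T^{1/r}}{\sqrt{b}} + \frac{(T/b)^{1/q}}{\sqrt{n}} \Big).
\end{equation}
\end{lemmaA}

\begin{proof}[\textnormal{\textbf{Proof of Lemma \ref{lemma-max}}}]
Fix $z > 0$ and a run of $L$ consecutive blocks. Add up their sums $x(B)$ from left to right. Whenever the running total exceeds $zv\sqrt{L}$ in absolute value, make a cut and reset the total to zero. By Kolmogorov's inequality, a first cut occurs with probability at most $z^{-2}$. Given the position of the $j$-th cut, the same bound holds for a further cut, because the remaining blocks are independent of those already used. So the probability of $r$ or more cuts is at most $z^{-2r}$. With fewer cuts, the run consists of at most $r$ pieces, each with a sum of absolute value at most $zv\sqrt{L} + M_b(x)$.

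There are at most $T^2$ runs. Every interval $I$ consists of a possibly empty run of $L \le |I|/b$ blocks and at most two intervals within single blocks. Hence, outside an event of probability at most $T^2z^{-2r}$,
\[ |x(I)| \le rzv\sqrt{|I|/b} + (r+2)M_b(x) \quad \text{for all } I. \]
It follows that
\[ \pr\Big( N_n(x) - \frac{(r+2)M_b(x)}{\sqrt{n}} > \frac{rv}{\sqrt{b}}\, z \Big) \le \min\{1, T^2z^{-2r}\}. \]
The integral of the right-hand side over $z > 0$ is at most $2T^{1/r}$, which gives \eqref{max-1}. Under the stronger assumption, $\ex[M_b(x)^q] \le \sum_B \ex[(\sum_{t \in B}|x_t|)^q] \le (T/b)v^q$, and \eqref{max-2} follows.
\end{proof}

For $F \subseteq \integers$, let $\ex_F$ denote conditional expectation given $(\eta_s)_{s \in F}$. We approximate the errors by
\[ \eps_t^{(a)} = \ex_B\, \eps_t, \quad \text{where $B$ is the $a$-block containing $t$.} \]
The vector $\eps^{(a)}$ is centred, and its $a$-blocks are independent and identically distributed.

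\begin{lemmaA}\label{lemma-blocks}
Under \ref{C1}--\ref{C3}, for every $n \ge 1$ and every $a$-block $B$,
\begin{align}
\ex N_n(\eps - \eps^{(a)}) & \le C \Big( \frac{T^{1/r}}{\sqrt{a}} + \frac{T^{1/q}}{\sqrt{n}} \Big), \label{blocks-1} \\
\big| \, \|\eps^{(a)}(B)\|_2 - \sigma\sqrt{a} \, \big| & \le C. \label{blocks-2}
\end{align}
\end{lemmaA}

\begin{proof}[\textnormal{\textbf{Proof of Lemma \ref{lemma-blocks}}}]
Let $s \notin F$, and let $\eps_t^*$ be $\eps_t$ with $\eta_s$ replaced by an independent copy. Then $\ex_F\,\eps_t = \ex_{F \cup \{s\}}\eps_t^*$. As in \cite{Wu}, Jensen's inequality therefore gives
\begin{equation}\label{one-step}
\| \ex_{F \cup \{s\}}\eps_t - \ex_F\,\eps_t \|_q \le d_{t-s,q}.
\end{equation}
Start from $F = B$ and add the other integers one at a time. By martingale convergence, $\|\eps_t - \ex_B\,\eps_t\|_q \le \sum_{s \notin B} d_{t-s,q}$. At most $|k|$ points $t \in B$ satisfy $t - k \notin B$, so
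\begin{equation}\label{boundary}
\sum_{t \in B} \|\eps_t - \eps_t^{(a)}\|_q \le D,
\end{equation}
whatever the block length $a$ is. Now write
\[ \eps - \eps^{(a)} = \sum_{b = 2a,4a,\ldots,T} \big( \eps^{(b)} - \eps^{(b/2)} \big) + \big( \eps - \eps^{(T)} \big). \]
The term with index $b$ has independent $b$-blocks. So does the last term with $b = T$, as there is then only one block. By \eqref{boundary}, the bound \eqref{max-2} applies to each term with $v = 3D+1$. Summing the two geometric series in $b$ proves \eqref{blocks-1}.

For \eqref{blocks-2}, expand $\eps_t$ into the orthogonal martingale differences $\ex_{(-\infty,s]}\eps_t - \ex_{(-\infty,s-1]}\eps_t$, $s \in \integers$. By \eqref{one-step}, the covariances $\gamma(k) = \cov(\eps_0,\eps_k)$ satisfy $|\gamma(k)| \le \sum_j d_{j,q}d_{j+k,q}$. Using $|k| \le |j| + |j+k|$, we get
\[ \big| \, \|\eps(B)\|_2^2 - \sigma^2 a \, \big| = \Big| \sum_k \min\{|k|,a\}\gamma(k) \Big| \le \sum_k |k|\,|\gamma(k)| \le 2D\,\Theta_{0,q}. \]
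Thus $\|\eps(B)\|_2$ differs from $\sigma\sqrt{a}$ by at most $C$. By \eqref{boundary}, it differs from $\|\eps^{(a)}(B)\|_2$ by at most $D$.
\end{proof}

\subsection*{Auxiliary results using Skorokhod embedding}

We use the embedding in its classical form; see \citet[Theorem 37.7]{Billingsley}.

\begin{skorokhod}
Let $\xi_1,\ldots,\xi_k$ be i.i.d.\ and centred with $\ex\xi_1^4 < \infty$. There are a standard Brownian motion $\mathbb{B}$ and stopping times $0 = \nu_0 \le \nu_1 \le \ldots \le \nu_k$ such that the increments $\mathbb{B}(\nu_i) - \mathbb{B}(\nu_{i-1})$ have the joint law of the $\xi_i$, and the differences $\nu_i - \nu_{i-1}$ are i.i.d.\ with $\ex\nu_1 = \ex\xi_1^2$ and $\ex\nu_1^2 \le 4\,\ex\xi_1^4$.
\end{skorokhod}

\begin{propA}\label{prop-coupling}
Assume \ref{C1}--\ref{C3}. For each $T$, an extension of the probability space carries a vector $Z$ of $T$ independent standard normal variables such that
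\[ \ex N_n(\eps - \sigma Z) \le C \Big( T^{-1/(32q)} + \frac{T^{1/q}}{\sqrt{n}} \Big) \quad \text{for all } n \ge 1. \]
\end{propA}

\begin{proof}[\textnormal{\textbf{Proof of Proposition \ref{prop-coupling}}}]
Appending coordinates to a vector cannot decrease $N_n$. After increasing $T$ by a bounded factor, we may thus assume that $T \ge 64$ is a power of two. Let $a$ be the power of two with $T^{1/(4q)} \le a < 2T^{1/(4q)}$, and put $k = a^3$ and $b = ka$. Then $b < 16\,T^{1/q} \le T$.

\medskip
\textit{Step 1.} We first couple a single $b$-block. Let $\xi_1,\ldots,\xi_k$ be the sums of $\eps^{(a)}$ over the $a$-blocks inside it. They are i.i.d.\ and centred. Moreover, $\|\xi_1\|_4 \le a\|\eps_0\|_4$, and $|\ex\xi_1^2 - \sigma^2a| \le C\sqrt{a}$ by \eqref{blocks-2}. Realize them by Skorokhod's embedding and set $Z_j = \{\mathbb{B}(\sigma^2 j) - \mathbb{B}(\sigma^2(j-1))\}/\sigma$ for $1 \le j \le b$. The $Z_j$ are independent and standard normal. By It\^o's isometry,
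\begin{align}
\ex\Big[\Big( \sum_{i=1}^k \xi_i - \sigma\sum_{j=1}^b Z_j \Big)^2\Big]
 & = \ex\big[\{\mathbb{B}(\nu_k) - \mathbb{B}(\sigma^2b)\}^2\big] = \ex|\nu_k - \sigma^2 b| \nonumber \\
 & \le \sqrt{\var(\nu_k)} + k\,|\ex\xi_1^2 - \sigma^2a| \nonumber \\
 & \le C\big(\sqrt{k}\,a^2 + k\sqrt{a}\big) = 2Cb/\sqrt{a}. \label{one-block}
\end{align}

\textit{Step 2.} Step 1 specifies a joint law of $(\xi_1,\ldots,\xi_k)$ and $(Z_1,\ldots,Z_b)$. Return to the original probability space and adjoin i.i.d.\ uniform variables $U_B$, one for each $b$-block $B$, independent of the innovations. Use $U_B$ to draw $(Z_t)_{t \in B}$ from the conditional law of $(Z_1,\ldots,Z_b)$ given the $k$ sums observed in $B$. Then $(\eps_t^{(a)},Z_t)_{t \in B}$ is a function of $(\eta_t)_{t \in B}$ and $U_B$. Hence $Z_1,\ldots,Z_T$ are independent and standard normal, and
\[ x = \eps^{(a)} - \sigma Z \]
has independent $b$-blocks. By \eqref{one-block}, $\|x(B)\|_2 \le C\sqrt{b}\,a^{-1/4}$ for each of them.

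\medskip
\textit{Step 3.} Within the blocks, no cancellation between $\eps^{(a)}$ and $\sigma Z$ is needed. Write
\[ x = (\eps^{(a)} - \eps) + (\eps - \eps^{(1)}) + \eps^{(1)} - \sigma Z. \]
We bound the norm $N_b$ of the first two terms by \eqref{blocks-1}. Each of the last two terms has i.i.d.\ coordinates, so \eqref{max-2} applies to it with block length one. Since $\sqrt{b} < 4T^{1/(2q)}$, this gives
\[ \ex M_b(x) \le \sqrt{b}\;\ex N_b(x) \le C\big( \sqrt{b}\,T^{1/r} + T^{1/q} \big) \le CT^{1/q}. \]
Inserting this and the bound of Step 2 into \eqref{max-1}, and using \eqref{blocks-1} once more, we arrive at
\[ \ex N_n(\eps - \sigma Z) \le \ex N_n(\eps - \eps^{(a)}) + \ex N_n(x) \le C\Big( \frac{T^{1/r}}{a^{1/4}} + \frac{T^{1/q}}{\sqrt{n}} \Big). \]
Finally, $T^{1/r}a^{-1/4} \le T^{1/(32q) - 1/(16q)} = T^{-1/(32q)}$.
\end{proof}

\subsection*{Auxiliary results on anti-concentration}

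\begin{propA}\label{prop-anticon}
Let $(X_1,\ldots,X_p)$ be a centred Gaussian vector with unit variances, and let $\mu_1,\ldots,\mu_p \in \reals$. For every real interval $J$ of length $\delta$,
\[ \pr\Big( \max_j\,(X_j + \mu_j) \in J \Big) \le \delta\;\ex\max_j |X_j|. \]
\end{propA}

\begin{proof}[\textnormal{\textbf{Proof of Proposition \ref{prop-anticon}}}]
Among coordinates that coincide almost surely, keep only one with the largest $\mu_j$. Then $c_{jk} = \cov(X_j,X_k) < 1$ for $j \ne k$, and the maximum is almost surely attained at a unique index. The event that this index is $j$ can be written as
\[ E_j = \{X_j > L_j\}, \qquad L_j = \max_{k \ne j} \frac{X_k - c_{jk}X_j + \mu_k - \mu_j}{1 - c_{jk}}, \]
with $\max\emptyset = -\infty$. The variables $X_k - c_{jk}X_j$ are uncorrelated with $X_j$, so $L_j$ is independent of $X_j$. For every $l \in [-\infty,\infty)$, the standard normal density $f_0$ satisfies
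\[ \sup_{z > l} f_0(z) \le \int_l^\infty |f_0'(z)|\,dz = \int_l^\infty |z| f_0(z)\,dz. \]
Conditioning on $L_j$, we conclude that $\pr(E_j \cap \{X_j + \mu_j \in J\}) \le \delta\,\ex[\,|X_j|\,1_{E_j}]$. Summing over the disjoint events $E_j$ proves the claim.
\end{proof}

\subsection*{Proof of Theorem \ref{theo}}

From now on, $n = Th_{\min}$, which tends to infinity by \ref{C6}. Like KV, we pass from partial sums to kernel averages through summation by parts.

\begin{lemmaA}\label{lemma-weights}
Under \ref{C4} and \ref{C6}, for all large $T$, all $(u,h) \in \mathcal{G}_T$ and all $x \in \reals^T$,
\[ \Big| \sum_{t=1}^T w_{t,T}(u,h)\,x_t \Big| \le C N_n(x). \]
\end{lemmaA}

\begin{proof}[\textnormal{\textbf{Proof of Lemma \ref{lemma-weights}}}]
As $h < 1/2$, the points $y_1,\ldots,y_T$ include all multiples of $1/(Th)$ in $[0,1]$ or all those in $[-1,0]$. Comparing a Riemann sum with its integral gives $S_{T,0} \ge 1/2 - C/n > 0$. The weights $w_t = w_{t,T}(u,h)$ are therefore proportional to $g_c(y_t)$, where $g_c(y) = K(y)(y-c)$ and $c = S_{T,1}/S_{T,0} \in [-1,1]$. The functions $g_c$ are bounded and Lipschitz, uniformly in $|c| \le 1$. By the same comparison and the symmetry of $K$,
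\[ \frac{1}{Th}\sum_{t=1}^T g_c(y_t)^2 \ge \min_{|c'| \le 1} \int_0^1 g_{c'}(y)^2\,dy - \frac{C}{n}. \]
The minimum is positive, because the integral is positive and continuous in $c'$. For large $T$, we thus have $|w_t| \le C(Th)^{-1/2}$ and $|w_{t+1} - w_t| \le C(Th)^{-3/2}$.

The weights vanish outside an interval $\{t_0,\ldots,t_1\} \subseteq \{1,\ldots,T\}$ of at most $3Th$ points. Since $n \le Th$, the sums $s_t = x_{t_0} + \ldots + x_t$ satisfy $|s_t| \le \sqrt{3Th}\,N_n(x)$ for $t_0 \le t \le t_1$. Consequently,
\[ \Big| \sum_{t=1}^T w_tx_t \Big| = \Big| w_{t_1}s_{t_1} + \sum_{t=t_0}^{t_1-1}(w_t - w_{t+1})s_t \Big| \le CN_n(x). \qedhere \]
\end{proof}

We now compute $\Phi_T$ from the vector $Z$ of Proposition \ref{prop-coupling}. The sums $\sum_t w_{t,T}(u,h)Z_t$ are standard normal. Let $V_T$ be the maximum of their absolute values over $\mathcal{G}_T$. By the usual bound for Gaussian maxima and \ref{C5},
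\[ \ex V_T \le \sqrt{2\log(2|\mathcal{G}_T|)} \le C\sqrt{\log T}. \]
Proposition \ref{prop-coupling} and \ref{C6} give $\ex N_n(\eps - \sigma Z) = o(1/\sqrt{\log T})$, and $\sigma/\widehat{\sigma} - 1 = o_p(1/\log T)$ by assumption. Hence, by Lemma \ref{lemma-weights},
\begin{equation}\label{close}
|\widehat{\Phi}_T - \Phi_T| \le \frac{C}{\widehat{\sigma}}\,N_n(\eps - \sigma Z) + \Big| \frac{\sigma}{\widehat{\sigma}} - 1 \Big| V_T = o_p\Big( \frac{1}{\sqrt{\log T}} \Big).
\end{equation}
Next, apply Proposition \ref{prop-anticon} to the variables $\pm\sum_t w_{t,T}(u,h)Z_t$ with the shifts $-\lambda(h)$. This yields
\begin{equation}\label{spread}
\sup_{y \in \reals} \pr(|\Phi_T - y| \le \delta) \le 2\delta\,\ex V_T \le C\delta\sqrt{\log T} \quad \text{for all } \delta > 0.
\end{equation}
If exactly one of the events $\{\widehat{\Phi}_T \le y\}$ and $\{\Phi_T \le y\}$ occurs, then $|\widehat{\Phi}_T - \Phi_T| > \delta$ or $|\Phi_T - y| \le \delta$. Take $\delta = \kappa/\sqrt{\log T}$ with a fixed $\kappa > 0$. By \eqref{close} and \eqref{spread},
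\[ \sup_{y \in \reals} \big| \pr(\widehat{\Phi}_T \le y) - \pr(\Phi_T \le y) \big| \le o(1) + C\kappa. \]
As $\kappa$ is arbitrary, \eqref{kolmogorov} follows. By \eqref{spread}, the law of $\Phi_T$ has no atoms, so $\pr(\Phi_T \le q_T(\alpha)) = 1 - \alpha$. Setting $y = q_T(\alpha)$ in \eqref{kolmogorov} gives the second assertion of Theorem \ref{theo}. \qed

\end{document}
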